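\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{defn}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assu}{Assumption}

\title{The Koopman Kalman Filter against the Bayes filter: Sharp error bounds for short-memory and stable mean-field populations in Gaussian noise, and their application to parameter estimation}
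\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Koopman Kalman Filter (KKF) runs the Kalman recursion on a linear lift of a nonlinear system. Even with exact operators, it returns only the best affine estimator. In this article we determine its distance to the Bayes filter for $n$ interacting finite-state agents with independent initial states, whose bounded features are measured in standard Gaussian noise through an arbitrary matrix $\Theta$ of bounded norm. Let $\lambda(\Theta)$ be the sum of the fourth powers of the column norms of $\Theta$. Under a short-memory condition, the mean squared distance between the two filters, summed over all agents, is at most $C\lambda(\Theta)$, uniformly in time, in $n$ and in the number of sensors. For every $\Theta$, some system in the class attains this order. The condition holds for subcritical random contacts on any network, and for exponentially coalescing dynamics on graphs of polynomial growth. For contacts of any bounded intensity, the bound holds with a constant exponential in the horizon. For smooth nondegenerate mean-field models converging to a linearly stable interior equilibrium and observed through population counts, we prove the sharp rate $O(1/n)$ for exponentially long times, and for all times if the equilibrium is globally attracting. In both settings, the parameter posterior computed from $T$ Kalman innovations is within $O(T\lambda(\Theta))$ of the exact one in mean relative entropy.
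\end{abstract}

\section{Introduction}

Filtering is the task of reconstructing the hidden state of a random dynamical system from noisy measurements as they arrive. In many applications the system is a large population of interacting units, such as people in an epidemic or appliances on a power grid, and each measurement mixes many of them.

The linear theory goes back to Kolmogorov and Wiener, and Kalman \cite{Kalman} made it recursive. His recursion gives the conditional mean when the model is linear and Gaussian, and the best affine estimator when it is only linear. For nonlinear models, the exact filter propagates a whole probability law. For $n$ agents with two states each, this law has $2^n$ entries.

Filters of Kalman type are known to be accurate for models close to a linear Gaussian one. This covers diffusions with small noise \cite{Picard}, systems with a linear diffusion limit \cite{KR,LR}, and nearly linear maps on a finite horizon \cite{CMSV}. Qualitative long-time robustness results appear in \cite{BK}. These works concern a state of fixed dimension.

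Particle filters need no such closeness, but their weights can collapse when the observations are many \cite{BBL}. Rebeschini and van Handel \cite{RvH} obtained bounds uniform in time and dimension for a localized version. They assume weak interactions and observations attached to single sites, which excludes aggregate data.

A different approach is to make the dynamics linear by lifting it, through kernel embeddings \cite{Gebhardt} or the Koopman operator. Olgu\'in, Osses and Ram\'irez \cite{OOR} develop this idea into the Koopman Kalman Filter (KKF). They state an $O(N^{-1/2})$ bound between its $N$-point approximation and the exact lifted recursion, and they report good results on epidemic models. They also identify the exact recursion with the conditional mean. However, their update is optimized over linear gains only, and the lifted noise is not Gaussian. Thus the question behind their work remains: how far is the KKF from the optimal filter?

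Two lines of work suggest where the distance might be small. Hall and Li \cite{HallLi} showed that regression on a \emph{random} projection of a high-dimensional vector is almost linear. Steinberger and Leeb \cite{SL} allow $o(\log n)$ noiseless projections, and Reeves \cite{Reeves} proves related Gaussian approximations with noise. These results are static and do not apply to a prescribed sensor. Chen, Bu\v{s}i\'c and Meyn \cite{CBM} derive a Kalman filter for a population of Markov chains, and note that the central limit theorem suggests that it is nearly optimal.

In this article we answer the question for populations of finite-state agents with independent initial states. The observation is $y_k=\Theta z_k+v_k$, where $z_k$ lists bounded features of all agents, $v_k$ is standard Gaussian, and $\Theta$ is any matrix of bounded norm. The answer is governed by the columns $\theta_j$ of $\Theta$ through
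\[
\lambda(\Theta)=\sum_j|\theta_j|^4 .
\]
Over the systems with short memory (Assumption \ref{as:memory}), and for every such $\Theta$, we prove
\[
c\,\lambda(\Theta)\;\le\;\sup_{\text{systems}}\ \sup_k\ \E\big|\text{KKF}_k-\E[z_k\mid y_{1:k}]\big|^2\;\le\;C\,\lambda(\Theta).
\]
The constants do not depend on the horizon, the population size or the number of sensors. For normalized counts over $p$ disjoint regions of $M$ agents, $\lambda(\Theta)=p/M$, whereas filtering reduces the squared error by an amount of order $p$ if the counts are nondegenerate. The agents need not be close to linear or Gaussian. We also treat mean-field models converging to a stable interior equilibrium (Assumption \ref{as:mf}), with no memory condition. To our knowledge, these are the first sharp time-uniform comparisons of a Kalman filter with the Bayes filter for interacting populations.

The main proof adapts the two-neighborhood argument of Stein's method for local dependence \cite{ChenShao} to conditional expectations and to random neighborhoods, which are akin to those of stabilization theory \cite{PY}. A link between Stein identities and estimation in Gaussian noise appears in \cite{NPS}. Other borrowed tools are credited where they are used.

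Section 2 sets up the model, the filter and the memory condition. Section 3 has five parts: (i) a decomposition of the error, (ii) a bound on its residual, (iii) the upper and lower bounds for the filter, (iv) the mean-field case, and (v) parameter estimation. Section 4 verifies the assumptions for network and epidemic models.

\section{Preliminaries}

\subsection{Filtering problem}

Each of $n$ agents has a state in a finite set $\X_0$, and $\X=\X_0^n$. Up to a horizon $T$, the system is
\begin{equation}\label{eq:model}
x_0^i=w_0^i,\qquad x_k^i=f_i(x_{k-1},w_k^i),\qquad y_k=\Theta z_k+v_k\in\R^p,\qquad 1\le k\le T.
\end{equation}
The variables $w_k^i$ are independent and take finitely many values, and the law of $w_k^i$ is the same for all $k\ge1$. The noises $v_k\sim\mathcal N(0,I_p)$ are independent of each other and of the $w_k^i$. The vector $z_k=z(x_k)\in[-1,1]^{dn}$ lists $d$ features for each agent, each a function of that agent's state. Unobserved features correspond to zero columns of $\Theta$.

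We write $|\cdot|$ for Euclidean norms and cardinalities, $\|\cdot\|$ for operator norms and $\|\cdot\|_q$ for $L^q$ norms. We assume that $\|\Theta\|\le\sigma$ for a fixed $\sigma\ge1$. For a count of $M$ agents, this means that the measurement noise is at least of order $\sqrt M$.

The mean squared error is minimized by the Bayes filter
\[
\hat z_k=\E[z_k\mid y_{1:k}].
\]
If the features are the indicators of the states, $\hat z_k$ lists the posterior laws of all the agents.

\subsection{Linear lift and Kalman filter}

Let $\Phi(x)\in\R^\X$ be the indicator vector of $x$, and let $(\U\psi)(x)=\E[\psi(x_k)\mid x_{k-1}=x]$ be the Koopman operator. Define $\B^*\Phi(x)=z(x)$ and $\G^*=\Theta\B^*$. Then
\[
\Phi(x_k)=\U^*\Phi(x_{k-1})+\omega_k,\qquad y_k=\G^*\Phi(x_k)+v_k,
\]
where the $\omega_k$ are martingale differences. Let $\mathcal Q_k=\Cov(\omega_k)$. Starting from the mean $\hat\mu_0$ and covariance $\mathcal P_0$ of $\Phi(x_0)$, the KKF of \cite{OOR} with exact operators is
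\begin{align*}
\mathcal P_k^-&=\U^*\mathcal P_{k-1}\U+\mathcal Q_k, &
\mathcal K_k&=\mathcal P_k^-\G(\G^*\mathcal P_k^-\G+I)^{-1},\\
\mathcal P_k&=(I-\mathcal K_k\G^*)\mathcal P_k^-, &
\hat\mu_k&=\U^*\hat\mu_{k-1}+\mathcal K_k(y_k-\G^*\U^*\hat\mu_{k-1}),
\end{align*}
with output $\hat z_k^{\rm K}=\B^*\hat\mu_k$. Any strictly positive definite kernel on $\X$ gives the same output, by a linear change of coordinates. The noises are centered and uncorrelated with each other and with $\Phi(x_0)$, so Kalman's projection theorem applies.

\begin{prop}[\cite{Kalman}]\label{prop:kalman}
The estimator $\hat z_k^{\rm K}$ is the $L^2$ projection of $z_k$ onto the affine functions of $y_{1:k}$.
\end{prop}

It is therefore also the affine estimator closest to $\hat z_k$. Our object of study is the excess error
\[
\Ex_k=\E|\hat z_k^{\rm K}-\hat z_k|^2=\E|z_k-\hat z_k^{\rm K}|^2-\E|z_k-\hat z_k|^2 .
\]
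It also controls the reported covariance, because $\B^*\mathcal P_k\B-\E\Cov(z_k\mid y_{1:k})$ is positive semidefinite with trace $\Ex_k$.

\subsection{Setting for the memory of the system}

A \emph{site} is a pair $b=(i,t)$ in $V=\{1,\dots,n\}\times\{0,\dots,T\}$, and $t(b)$ is its time. The state $x_b=x_t^i$ is a function of the configuration $w=(w_b)_{b\in V}$.

\begin{defn}[Stopping set]
A map $w\mapsto S(w)\subseteq V$ is a \emph{stopping set} if $S(\tilde w)=S(w)$ whenever $\tilde w$ agrees with $w$ on $S(w)$. It \emph{determines} a function $F$ if also $F(\tilde w)=F(w)$ for all such $\tilde w$.
\end{defn}

Deterministic sets and unions of stopping sets are stopping sets.

\begin{defn}[Memory]
A \emph{memory} is a family of stopping sets $M_b\ni b$ such that $M_b$ determines $x_b$. Two sites $a,b$ are \emph{neighbors} if $M_a\cap M_b\ne\emptyset$. We denote by $B_r(a)$ the ball of radius $r$ in this random graph, and put $\tau(a)=\max_{b\in B_4(a)}|t(b)-t(a)|$.
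\end{defn}

One can think of $M_b$ as the random events that must be inspected to find the state at $b$. Note that $M_b\subseteq B_1(b)$.

\begin{assu}[Short memory]\label{as:memory}
There are $K\ge1$, $\rho\in(0,1)$ and a memory such that
\[
\E\big[\,|B_4(a)|^4\,\one\{\tau(a)\ge m\}\big]\le K\rho^m\qquad\text{for all }a\in V,\ m\ge0 .
\]
\end{assu}

This assumption does not involve the sensor. Section \ref{sec:examples} derives it from explicit conditions on the dynamics. We will need two elementary lemmas. For $S\subseteq V$, let
\[
N(S,w)=\{b:\ M_b(w)\cap S\ne\emptyset\}\supseteq S .
\]

\begin{lem}[Resampling]\label{lem:resample}
Let $S=S(w)$ be a stopping set. Let $w^S$ be obtained from $w$ by replacing its coordinates in $S$ with those of an independent copy.
\begin{enumerate}
\item The configuration $w^S$ has the law of $w$. It is independent of $(S,w|_S)$, and hence of the functions determined by $S$.
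\item We have $N(S,w^S)=N(S,w)$, and $x_b(w^S)=x_b(w)$ for all $b$ outside this set.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:resample}]
For a fixed set $A$, the event $\{S=A\}$ depends only on $w|_A$. On this event $w^S=w^A$, and $w^A$ has the law of $w$ and is independent of $w|_A$. This proves the first point. If $M_b$ avoids $S$ in one of the configurations $w,w^S$, the other agrees with it on that set. Hence $M_b$ and $x_b$ are the same in both.
\end{proof}

\begin{lem}[Gaussian smoothing]\label{lem:smooth}
Let $v$ be standard Gaussian in any dimension, and let $r$ be bounded and measurable. Put $h(u)=\E r(u+v)$ and $H(u)=\|r(u+v)\|_2$. Then, for all $u,u'$,
\begin{align*}
|h(u')-h(u)-\inner{\nabla h(u)}{u'-u}|&\le3\,|u'-u|^2\,(H(u)+H(u')),\\
|\nabla h(u')-\nabla h(u)|&\le3\,|u'-u|\,(H(u)+H(u')).
\end{align*}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
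Let $\delta=u'-u$. Since $\nabla h(u)=\E[v\,r(u+v)]$, we have $|h|\le H$ and $|\nabla h|\le H$. This settles the case $|\delta|\ge1$. For $|\delta|\le1$, put $\ell=\exp(\inner{\delta}{v}-|\delta|^2/2)$, so that
\[
h(u')=\E[\ell\, r(u+v)],\qquad \nabla h(u')=\E[(v-\delta)\ell\, r(u+v)].
\]
For a unit vector $e$, Gaussian integration gives
\begin{align*}
\E(\ell-1-\inner{\delta}{v})^2&=\exp(|\delta|^2)-1-|\delta|^2\le|\delta|^4,\\
\E(\inner{e}{v-\delta}\ell-\inner{e}{v})^2&=\exp(|\delta|^2)(1+\inner{e}{\delta}^2)-1\le9|\delta|^2 .
\end{align*}
The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\section{Main results}

We first express the difference between the two filters through a residual that vanishes for Gaussian signals. We then bound this residual one agent at a time, which gives the upper bound, and prove the matching lower bound. The last two parts treat mean-field models and parameter estimation.

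\subsection{Decomposition of the excess error}

Fix $k$. Stack $\mathbf z=(z_1,\dots,z_k)$, and likewise $\mathbf y$ and $\mathbf v$, so that $\mathbf y=\bT\mathbf z+\mathbf v$ with $\bT=\operatorname{diag}(\Theta,\dots,\Theta)$. Put
\[
\Sigma=\Cov(\mathbf z),\qquad \mathbf S=I+\bT\Sigma\bT^\top,\qquad \mathbf K=\Sigma\bT^\top\mathbf S^{-1}.
\]
Subscripts $t,s$ denote time blocks. Define the \emph{residual}
\begin{equation}\label{eq:R}
R=\E[\mathbf z\mid\mathbf y]-\E\mathbf z-\Sigma\bT^\top\E[\mathbf v\mid\mathbf y].
\end{equation}

\begin{prop}[Error decomposition]\label{prop:decomp}
We have
\begin{equation}\label{eq:decomp}
\hat z_k-\hat z_k^{\rm K}=R_k-\sum_{t=1}^k\mathbf K_{kt}\,\Theta R_t .
\end{equation}
If $\|\Sigma_{ts}\|\le A\rho^{|t-s|}$ for all $t,s$, with $A\ge1$ and $\rho<1$, then $\|\mathbf K_{ts}\|\le Ce^{-c|t-s|}$. Here $C/A$ and $cA$ are positive constants depending only on $\rho$ and $\sigma$.
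\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:decomp}]
Write $\hat{\mathbf v}=\E[\mathbf v\mid\mathbf y]$. Conditioning the identity $\mathbf y=\bT\mathbf z+\mathbf v$ on $\mathbf y$ gives $\mathbf y-\E\mathbf y=\mathbf S\hat{\mathbf v}+\bT R$. We solve for $\hat{\mathbf v}$ and substitute in \eqref{eq:R}:
\[
\E[\mathbf z\mid\mathbf y]=\E\mathbf z+\mathbf K(\mathbf y-\E\mathbf y)+R-\mathbf K\bT R .
\]
By Proposition \ref{prop:kalman}, the last block of this identity is \eqref{eq:decomp}.

For the decay we use the conjugation argument of Combes and Thomas \cite{CT}. Let $\mathbf D$ multiply block $t$ by $e^{\kappa t}$, where $|\kappa|\le\frac12\log(1/\rho)$. Summing over block diagonals,
\[
\|\mathbf D\Sigma\mathbf D^{-1}-\Sigma\|\le A\sum_{m\in\mathbb Z}\rho^{|m|}(e^{|\kappa m|}-1)\le C_\rho A|\kappa| .
\]
Choose $|\kappa|=c$ of order $1/A$ so that this is at most $1/(2\sigma^2)$. Since $\mathbf S\succeq I$, we get $\|\mathbf D\mathbf S^{-1}\mathbf D^{-1}\|\le2$. Hence $\|\mathbf D\mathbf K\mathbf D^{-1}\|\le2\sigma(\|\Sigma\|+1)$. Using both signs of $\kappa$ gives the claim.
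\end{proof}

\subsection{Bound for the residual}

\begin{prop}[Residual bound]\label{prop:residual}
Under Assumption \ref{as:memory}, $\E|R_t|^2\le C_\rho\,d^4K^3\lambda(\Theta)$ for all $1\le t\le k\le T$.
\end{prop}

The idea is that resampling the memory of one agent makes the data independent of that agent, while moving the noiseless data only slightly. A second resampling shows that the first-order effect of this move is the linear term in \eqref{eq:R}.

\begin{proof}[Proof of Proposition \ref{prop:residual}]
Write $u(w)=\bT\mathbf z=\sum_bg_b(w)$. Here $g_b\in\R^{pk}$ is the contribution of the features of $x_b$, and $g_b=0$ unless $1\le t(b)\le k$. For $b=(i,t)$, let $\xi_b$ be the sum of the norms of the $d$ columns of $\Theta$ belonging to agent $i$. Then
\begin{equation}\label{eq:xi}
|g_b|\le\xi_b,\qquad\sum_{i}\xi_{(i,t)}^4\le d^3\lambda(\Theta).
\end{equation}
Define
\[
X(S,w)=\sum_{b\in N(S,w)}g_b(w),\qquad\Gamma(S,w)=\sum_{b\in N(S,w)}\xi_b .
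\]
For a stopping set $S$, Lemma \ref{lem:resample} gives
\begin{equation}\label{eq:shift}
u(w)-u(w^S)=X(S,w)-X(S,w^S),\qquad |X(S,w)|,\,|X(S,w^S)|\le\Gamma(S,w)=\Gamma(S,w^S).
\end{equation}

Fix a bounded function $r$ with $\E r(\mathbf y)^2\le1$. We write $h(w)$, $\nabla h(w)$ and $H(w)$ for the functions of Lemma \ref{lem:smooth} evaluated at $u(w)$, so that $\E H^2\le1$. For random vectors, let $\cov(Y,Y')=\E\inner{Y}{Y'}-\inner{\E Y}{\E Y'}$. Let $w'$ and $w''$ be further independent copies of $w$.

\medskip\noindent\textbf{Step 1 (First resampling).}
Let $\varphi$ be a feature of $x_a$, with $1\le t(a)\le k$, and let $R_\varphi$ be the corresponding coordinate of $R$. Since $\E[\mathbf v\,r(\mathbf y)]=\E\nabla h$,
\[
\E[R_\varphi\,r(\mathbf y)]=\Cov(\varphi,h)-\inner{\Cov(\varphi,u)}{\E\nabla h}.
\]
Put $S=M_a(w)$, $w^*=w^S$, $X=X(S,w)$ and $X^*=X(S,w^*)$. The configuration $w^*$ is independent of $\varphi=\varphi(w)$, so
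\[
\Cov(\varphi,h)=\E[\varphi\,(h(w)-h(w^*))],\qquad\Cov(\varphi,u)=\E[\varphi\,(X-X^*)].
\]
Both inequalities of Lemma \ref{lem:smooth}, together with \eqref{eq:shift}, give
\[
\big|h(w)-h(w^*)-\inner{X}{\nabla h(w)}+\inner{X^*}{\nabla h(w^*)}\big|\le18\,\Gamma(S,w)^2\,(H(w)+H(w^*)).
\]
We multiply by $\varphi$, take expectations and use Cauchy--Schwarz:
\begin{equation}\label{eq:step1}
|\E[R_\varphi\,r(\mathbf y)]|\le|\cov(\varphi X,\nabla h(w))|+|\cov(\varphi X^*,\nabla h(w^*))|+36\,\|\Gamma(S,w)^2\|_2 .
\end{equation}

\medskip\noindent\textbf{Step 2 (Second resampling).}
Now let $S$ be any stopping set, and let $\psi$ be determined by $S$ with $|\psi|\le1$. Put $\hat S=\bigcup_{b\in N(S,w)}M_b(w)$, which contains $S$. We claim that
\begin{equation}\label{eq:step2}
|\cov(\psi X(S,w),\nabla h(w))|\le6\,\|\Gamma(S,w)\Gamma(\hat S,w)\|_2+6\,\|\Gamma(S,w)\Gamma(\hat S,w')\|_2 .
\end{equation}
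Let $I_b=\one\{b\in N(S,w)\}$. The stopping set $S_b=S\cup M_b$ determines $I_b$ and $\psi I_bg_b$. By Lemmas \ref{lem:resample} and \ref{lem:smooth} and by \eqref{eq:shift},
\begin{align*}
|\cov(\psi I_bg_b,\nabla h(w))|
&=\big|\E\inner{\psi I_bg_b}{\nabla h(w)-\nabla h(w^{S_b})}\big|\\
&\le6\,\xi_b\,\E\Big[I_b\big(\Gamma(S_b,w)H(w)+\Gamma(S_b,w^{S_b})H(w^{S_b})\big)\Big].
\end{align*}
The triple $(I_b,S_b,w^{S_b})$ has the law of $(I_b,S_b,w')$, so we may replace $w^{S_b}$ by $w'$ in the last term. Moreover, $S_b\subseteq\hat S$ when $I_b=1$. Summing over $b$ bounds the left side of \eqref{eq:step2} by
\[
6\,\E\big[\Gamma(S,w)\big(\Gamma(\hat S,w)H(w)+\Gamma(\hat S,w')H(w')\big)\big],
\]
and Cauchy--Schwarz proves the claim.

\medskip\noindent\textbf{Step 3 (A common majorant).}
Let $W$ be the matrix with entries $W_{ab}=\one\{b\in B_2(a)\}$ in the configuration $w$. Define $W'$ and $W''$ from $w'$ and $w''$ in the same way, and set
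\[
Z=W''WW'\xi .
\]
The three matrices dominate the identity entrywise, so removing factors from this product can only decrease it. For every set $A$ we have $N(A,w')\subseteq\bigcup_{c\in A}B_1(c)$, with balls taken in $w'$. Hence $\Gamma(A,w')\le\sum_{c\in A}(W'\xi)_c$.

For the first covariance in \eqref{eq:step1}, we apply \eqref{eq:step2} with $S=M_a(w)$ and $\psi=\varphi$. Here $N(S,w)=B_1(a)$ and $\hat S\subseteq N(\hat S,w)=B_2(a)$. Therefore
\[
\Gamma(S,w)\le\Gamma(\hat S,w)=(W\xi)_a\le Z_a,\qquad\Gamma(\hat S,w')\le(WW'\xi)_a\le Z_a .
\]

For the second covariance, note that $(M_a(w),\varphi(w),w^*)$ has the law of $(M_a(w''),\varphi(w''),w)$. Conditioning on $w''$ does not change the mean of $\nabla h(w)$, so this covariance is the average of the covariances given $w''$. To each of them we apply \eqref{eq:step2}, with the fixed set $S=M_a(w'')$ and the constant $\psi=\varphi(w'')$. Now $\hat S\subseteq N(\hat S,w)\subseteq\bigcup_{c\in S}B_2(c)$, with balls taken in $w$, and $W''_{ac}=1$ for $c\in S$. Therefore
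\[
\Gamma(S,w)\le\Gamma(\hat S,w)\le(W''W\xi)_a\le Z_a,\qquad\Gamma(\hat S,w')\le Z_a .
\]
After averaging over $w''$ with Jensen's inequality, \eqref{eq:step1} becomes $|\E[R_\varphi r(\mathbf y)]|\le60\|Z_a^2\|_2$. Since $R_\varphi$ is a function of $\mathbf y$, the supremum over $r$ yields
\begin{equation}\label{eq:step3}
\E R_\varphi^2\le3600\,\E Z_a^4 .
\end{equation}

\medskip\noindent\textbf{Step 4 (Summation over agents).}
For a nonnegative random vector $\chi$ indexed by $V$, let $[\chi]=\max_t(\E\sum_i\chi_{(i,t)}^4)^{1/4}$. Suppose that $\chi$ is independent of $W$, and fix two times $t,s$. H\"older's inequality gives
\[
\E\sum_{t(a)=t}\Big(\sum_{t(c)=s}W_{ac}\chi_c\Big)^4
\le\sum_{t(c)=s}\E\chi_c^4\ \E\sum_{t(a)=t}W_{ac}|B_2(a)|^3
\le K\rho^{|t-s|}[\chi]^4 .
\]
For the last inequality, $W_{ac}=1$ implies $B_2(a)\subseteq B_4(c)$ and $\tau(c)\ge|t-s|$, so Assumption \ref{as:memory} applies at $c$. Summing over $s$ with Minkowski's inequality, we get $[W\chi]\le C_\rho K^{1/4}[\chi]$.

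The matrices $W'$, $W$ and $W''$ are independent. Applying this bound three times, and then \eqref{eq:xi}, gives $[Z]^4\le C_\rho K^3d^3\lambda(\Theta)$. It remains to sum \eqref{eq:step3} over the $d$ features of each site at time $t$.
\end{proof}

\subsection{Sharp error bound for the filter}

\begin{theo}[Upper bound]\label{th:upper}
Under Assumption \ref{as:memory}, for every $\Theta$ with $\|\Theta\|\le\sigma$,
\[
\max_{1\le k\le T}\Ex_k\le C\,\lambda(\Theta).
\]
The constant depends only on $K,\rho,d,\sigma$, and is polynomial in $K$.
\end{theo}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\varphi$ and $\psi$ be features of $x_a$ and $x_b$. By Lemma \ref{lem:resample},
\[
|\Cov(\varphi,\psi)|=\big|\E[\varphi(w)(\psi(w)-\psi(w^{M_a}))]\big|\le2\,\P(b\in B_1(a)).
\]
The last probability is symmetric in $a$ and $b$. By Assumption \ref{as:memory}, its sum over the sites $b$ at time $s$ is at most $K\rho^{|t(a)-s|}$. The Schur test gives
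\begin{equation}\label{eq:covdecay}
\|\Sigma_{ts}\|\le2dK\rho^{|t-s|}.
\end{equation}
Proposition \ref{prop:decomp} now yields
\[
\Ex_k^{1/2}\le\Big(1+C\sigma\sum_{m\ge0}e^{-cm}\Big)\max_{t\le k}\|R_t\|_2,
\]
and Proposition \ref{prop:residual} completes the proof.
\end{proof}

\begin{theo}[Lower bound]\label{th:lower}
For every $\Theta$ with $\|\Theta\|\le\sigma$, there is a system satisfying Assumption \ref{as:memory}, with $K=1$ and any $\rho$, such that for all $k\ge1$
\[
\Ex_k\ge\frac{\lambda(\Theta)}{32\,(1+\sigma^2/2)^4}.
\]
\end{theo}

\begin{proof}[Proof of Theorem \ref{th:lower}]
At every step, draw all features independently, equal to $1$ with probability $1/3$ and to $-1/2$ otherwise. We can take $M_b=\{b\}$. Each feature has mean zero, variance $1/2$, third moment $1/4$ and negative fourth cumulant. Both filters use only the current observation, so we drop the time index.

Put $J=\Theta^\top\Theta$ and $s=1+\sigma^2/2$. Then $\lambda(\Theta)=\sum_jJ_{jj}^2$. The error $e=z-\hat z^{\rm K}$ equals $(I+J/2)^{-1}z$ plus a linear function of $v$. We test it against
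\[
q_j=(\Theta^\top y)_j^2-\E(\Theta^\top y)_j^2,\qquad\text{where }\Theta^\top y=Jz+\Theta^\top v .
\]
Only the third moments of $z$ contribute. The entrywise square $J\circ J$ is positive semidefinite, so
\[
\E\inner{e}{q}=\tfrac14\tr\big((I+J/2)^{-1}(J\circ J)\big)\ge\frac{\lambda(\Theta)}{4s}.
\]
The variable $(\Theta^\top y)_j$ has variance $\frac12(J^2)_{jj}+J_{jj}\le sJ_{jj}$ and nonpositive fourth cumulant. Hence $\E|q|^2\le2s^2\lambda(\Theta)$. Since $q$ is a function of $y$, we have $\E\inner{e}{q}=\E\inner{\hat z-\hat z^{\rm K}}{q}$, and Cauchy--Schwarz gives the result.
\end{proof}

\begin{rem}
Suppose that $\Theta$ has orthonormal rows. Then the numbers $|\theta_j|^2$ are its leverage scores, and they sum to $p$. If $\Cov(\Theta z_k)\succeq cI$, the KKF improves on the prior mean by at least $pc^2/(1+c)$ in squared error, so $p$ is the natural scale for $\Ex_k$. By Theorems \ref{th:upper} and \ref{th:lower}, for fixed $K,\rho,d$, the worst excess error over the class is $o(p)$ if and only if $\lambda(\Theta)=o(p)$. This holds whenever the largest leverage tends to zero. It fails for sensors that read single features, since then $\lambda(\Theta)=p$.
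\end{rem}

The exact lift has dimension $|\X_0|^n$, but its output can be approximated at polynomial cost by simulation. Let $\mathbf s$ and $\mathbf y_L$ stack $\Theta z_t$ and $y_t$ over the last $\min(L,k)$ times up to $k$. From $N\ge2$ independent simulated runs, form the sample covariances $\hat C$ and $\hat\Sigma$ estimating $\Cov(z_k,\mathbf s)$ and $\Cov(\mathbf s)$. From $N$ further runs, form the sample means $\bar z$ and $\bar{\mathbf s}$. Define
\[
\hat z_{N,k}=\bar z+\hat F(\mathbf y_L-\bar{\mathbf s}),\qquad\hat F=\hat C(I+\hat\Sigma)^{-1}.
\]

\begin{cor}[Finite approximation]\label{cor:N}
Under the hypotheses of Theorem \ref{th:upper}, with constants depending only on $K,\rho,d,\sigma$,
\[
\max_{1\le k\le T}\E|\hat z_{N,k}-\hat z_k|^2\le C\Big(\lambda(\Theta)+p\,e^{-cL}+\frac{npL^2}{N}\Big).
\]
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:N}]
Let $z^L=\E z_k+F(\mathbf y_L-\E\mathbf s)$ be the best affine estimator from $\mathbf y_L$. It is the projection of $\hat z_k^{\rm K}$ onto the affine functions of $\mathbf y_L$. Hence the decay of $\mathbf K_{kt}$ gives $\E|z^L-\hat z_k^{\rm K}|^2\le Cpe^{-cL}$.

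We have $|z_k-\E z_k|^2\le Cn$ and $|\mathbf s-\E\mathbf s|^2\le CnL$. By \eqref{eq:covdecay}, also $\E|\mathbf s-\E\mathbf s|^2\le CpL$ and $\|F\|\le C$. Thus both sample covariances have mean squared Frobenius error at most $CnpL^2/N$. The same holds for
\[
\hat F-F=\big(\hat C-\Cov(z_k,\mathbf s)+F(\Cov(\mathbf s)-\hat\Sigma)\big)(I+\hat\Sigma)^{-1}.
\]
Finally,
\[
\hat z_{N,k}-z^L=(\hat F-F)(\mathbf y_L-\bar{\mathbf s})+\big(\bar z-\E z_k-F(\bar{\mathbf s}-\E\mathbf s)\big).
\]
The vector $\mathbf y_L-\bar{\mathbf s}$ is centered, is independent of $\hat F$, and has covariance at most $CI$. The last term has second moment at most $C(n+pL)/N$. We conclude with Theorem \ref{th:upper}.
\end{proof}

\subsection{Error bound for mean-field systems}

In an endemic population, chains of contacts can be very long. For well-mixed populations, stability of the deterministic limit can replace short memory. Let $\mu_k$ be the empirical distribution of the agents at time $k$.

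\begin{assu}\label{as:mf}
\begin{itemize}
\item[a)] The initial states are independent with a law $\nu_0$ in the interior of the simplex. Given $x_{k-1}$, the agents move independently with transition matrix $\mathsf P(\mu_{k-1})$.
\item[b)] The map $\mathsf P$ is $C^2$ on the simplex. Each of its entries is either identically zero or positive on the interior.
\item[c)] With $\Psi(\mu)=\mathsf P(\mu)^\top\mu$, the orbit $\nu_k=\Psi^k(\nu_0)$ converges to an interior point $\nu_*$. On the tangent space of the simplex, $D\Psi(\nu_*)$ has spectral radius less than one.
\item[d)] The features are the state indicators, and $y_k=\sqrt n\,\mathbf C\mu_k+v_k$ for a fixed matrix $\mathbf C$.
\end{itemize}
\end{assu}

For this sensor, $\lambda(\Theta)$ is a constant multiple of $1/n$.

\begin{theo}[Mean-field bound]\label{th:mf}
Under Assumption \ref{as:mf}, there are $c,C>0$, depending only on $\mathsf P$, $\nu_0$ and $\mathbf C$, such that
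\[
\Ex_k\le C/n\qquad\text{for all }1\le k\le e^{cn}.
\]
If $\nu_*$ attracts every orbit in the simplex, the bound holds for all $k\ge1$.
\end{theo}

The rate is sharp. Indeed, the system of Theorem \ref{th:lower} with $d=1$ and $\Theta=n^{-1/2}(1,\dots,1)$ is of this form, once its feature is written in terms of indicators.

We use the following case of a theorem of Bonis \cite{Bonis}. Let $Y_1,\dots,Y_m$ be i.i.d., centered, with identity covariance and $|Y_1|\le A$. Then, for $q\ge2$, the law of $m^{-1/2}\sum_iY_i$ is within $Cm^{-1/2}$ of the standard Gaussian in the Wasserstein distance of order $q$, where $C$ depends only on $q$, $A$ and the dimension.

\begin{proof}[Proof of Theorem \ref{th:mf}]
Below, $\rho<1$ is a constant that may increase from line to line. Fix $k$. For $j\le k$, put
\[
\eta_j=\sqrt n(\mu_j-\nu_j),\qquad\zeta_j=\sqrt n(\mu_j-\Psi(\mu_{j-1})),\qquad A_j=D\Psi(\nu_{j-1}),
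\]
with $\zeta_0=\eta_0$. By Taylor's formula and part c),
\begin{equation}\label{eq:lin}
\eta_j=A_j\eta_{j-1}+\zeta_j+\epsilon_j,\qquad|\epsilon_j|\le C|\eta_{j-1}|^2/\sqrt n,\qquad\|A_j\cdots A_{l+1}\|\le C\rho^{j-l}.
\end{equation}
Hoeffding's inequality gives $\P(|\zeta_j|>s\mid\mu_{j-1})\le Ce^{-cs^2}$.

\medskip\noindent\textbf{Step 1 (Moments).}
We claim that $\max_{j\le k}\|\eta_j\|_{16}\le C$. Let $\Omega=\{\max_{j\le k}|\zeta_j|\le\varepsilon\sqrt n\}$, with $\varepsilon$ a small constant. On $\Omega$, induction in \eqref{eq:lin} gives $|\eta_j|\le C\varepsilon\sqrt n$, and hence $|\epsilon_j|\le C\varepsilon|\eta_{j-1}|$. Absorbing these terms gives $\max_j\|\eta_j\one_\Omega\|_{16}\le C$. Also $\P(\Omega^c)\le C(k+1)e^{-c\varepsilon^2n}$ and $|\eta_j|\le2\sqrt n$. This proves the claim for $k\le e^{c'n}$ with $c'$ small.

Suppose now that $\nu_*$ attracts every orbit. In a suitable norm, $\Psi$ contracts a ball around $\nu_*$. By compactness, all orbits enter this ball within a bounded time. Hence $\Psi^m$ is $C\rho^m$-Lipschitz on the simplex. Telescoping gives $|\eta_j|\le C\sum_{l\le j}\rho^{j-l}|\zeta_l|$, which proves the claim for every $k$.

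\medskip\noindent\textbf{Step 2 (Coupling with the linear noise approximation \cite{Kurtz}).}
Since $\nu_*$ is an interior fixed point, part b) implies that $\Psi$ preserves the interior. Thus the orbit stays in a compact subset of the interior.

Given $\mu_{j-1}=\mu$, the vector $\sqrt n\,\zeta_j$ is a sum, over $x\in\X_0$, of independent centered multinomials with $n\mu(x)$ trials. For $\mu$ within a small fixed distance of the orbit, the covariance $Q_x(\mu)$ of one trial is supported on a fixed subspace and is uniformly nondegenerate there. So $(\mu(x)Q_x(\mu))^{1/2}$ is Lipschitz in $\mu$. By the theorem of Bonis, the conditional law of $\zeta_j$ is at Wasserstein distance of order $8$ at most
\[
C\big(n^{-1/2}+|\mu-\nu_{j-1}|\big)
\]
from the centered Gaussian with covariance $\sum_x\nu_{j-1}(x)Q_x(\nu_{j-1})$. For the other values of $\mu$, the same bound holds because both laws have bounded moments. The theorem applies directly to $\zeta_0$.

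Using optimal couplings successively, we construct Gaussian vectors $\tilde\zeta_j$ with $\|\zeta_j-\tilde\zeta_j\|_8\le C/\sqrt n$. Each $\tilde\zeta_j$ is independent of $\mathcal F_{j-1}$, where $\mathcal F_t$ is generated by $(\mu_l,\tilde\zeta_l)_{l\le t}$. The construction is independent of $\mathbf v$. Put $\tilde\eta_0=\tilde\zeta_0$, $\tilde\eta_j=A_j\tilde\eta_{j-1}+\tilde\zeta_j$ and $\Delta_j=\eta_j-\tilde\eta_j$. By \eqref{eq:lin} and Step 1,
\begin{equation}\label{eq:Delta}
\max_{j\le k}\|\Delta_j\|_8\le C/\sqrt n .
\end{equation}
After subtracting known constants, $y_j=\mathbf C\eta_j+v_j$. Let $\tilde y_j=\mathbf C\tilde\eta_j+v_j$.

\medskip\noindent\textbf{Step 3 (Forgetting in the Gaussian model).}
Fix a coordinate $x\in\X_0$, and write
\[
\E[\tilde\eta_k(x)\mid\tilde{\mathbf y}]=m(\tilde{\mathbf y})=\sum_j\inner{\kappa_j}{\tilde y_j}.
\]
The decay estimate of Proposition \ref{prop:decomp} applies to the Gaussian model and gives $|\kappa_j|\le C\rho^{k-j}$. Let $e=\tilde\eta_k(x)-m(\tilde{\mathbf y})$ and $e_t=\E[e\mid\mathcal F_t,\tilde{\mathbf y}]$. Since $(\tilde\zeta_{>t},\mathbf v)$ is independent of $\mathcal F_t$, we have $e_t=\E[e\mid\tilde\zeta_{\le t},\tilde{\mathbf y}]$. We claim that
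\begin{equation}\label{eq:forget}
\|e_t\|_2\le C\rho^{k-t}.
\end{equation}
Split $e=e'+e''$ and $\tilde y_{t+1:k}=y'+y''$ into the parts driven by the noises $(\tilde\zeta_j,v_j)$ with $j\le t$ and with $j>t$. Then $e_t=e'+\E[e''\mid y'']$. By \eqref{eq:lin} and the decay of $\kappa_j$, we have $\|e'\|_2\le C\rho^{k-t}$. Since $e$ is orthogonal to $\tilde{\mathbf y}$, we have $\Cov(e'',y'')=-\Cov(e',y')$. Finally, $\Cov(y'')\succeq I$ and $\|\Cov(y')\|\le C$. Thus $\|\E[e''\mid y'']\|_2\le C\|e'\|_2$, which proves \eqref{eq:forget}.

\medskip\noindent\textbf{Step 4 (Replacing one observation at a time).}
Let $r(\mathbf y)=\E[\eta_k(x)\mid\mathbf y]-m(\mathbf y)$, defined everywhere by Bayes' formula. Then $|r|\le\sqrt n+|m|$ pointwise. Put $\varrho=\|r(\mathbf y)\|_2$. By \eqref{eq:Delta},
\begin{equation}\label{eq:varrho}
\varrho^2=\E[(\eta_k(x)-m(\mathbf y))\,r(\mathbf y)]\le\E[e\,r(\mathbf y)]+C\varrho/\sqrt n .
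\end{equation}
As in Lindeberg's method, consider the hybrid records $\mathbf y^{(t)}=(y_1,\dots,y_t,\tilde y_{t+1},\dots,\tilde y_k)$. The record $\mathbf y^{(t)}$ is measurable with respect to $(\mathcal F_t,\tilde{\mathbf y})$, and $\|r(\mathbf y^{(t)})\|_4\le C\sqrt n$. Take $L=O(\log n)$ with $\rho^L\le n^{-2}$, and set $t_0=\max(0,k-L)$. Then
\begin{equation}\label{eq:hybrid}
\E[e\,r(\mathbf y)]=\E[e\,r(\mathbf y^{(t_0)})]+\sum_{t=t_0+1}^k\E\big[e_t\big(r(\mathbf y^{(t)})-r(\mathbf y^{(t-1)})\big)\big].
\end{equation}
The first term vanishes if $t_0=0$. Otherwise it is at most $C/n$, by \eqref{eq:forget}.

Let $\Omega'=\{\sum_{t_0<j\le k}|\mathbf C\Delta_j|^2\le1\}$. By \eqref{eq:Delta}, its complement has probability at most $(CL/n)^4$. By H\"older's inequality, the complement contributes at most $C\rho^{k-t}\sqrt n\,(L/n)^2\le C\rho^{k-t}/n$ to the $t$-th summand.

On $\Omega'$, we integrate over $\mathbf v$ first. Write $e_t=\alpha+\inner{\beta}{\mathbf v}$, where $\alpha$ is linear in the $\tilde\zeta_j$ and $\beta$ is deterministic. By \eqref{eq:forget}, $\|\alpha\|_4+|\beta|\le C\rho^{k-t}$. For a shift $\delta$ that does not depend on $\mathbf v$,
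\[
\E_{\mathbf v}[e_t\,r(\mathbf y-\delta)]=\E_{\mathbf v}[F_\delta\,r(\mathbf y)],\qquad F_\delta=(\alpha+\inner{\beta}{\mathbf v+\delta})\exp(-\inner{\delta}{\mathbf v}-|\delta|^2/2).
\]
Differentiation shows that, on $|\delta|\le1$, the map $\delta\mapsto F_\delta$ is Lipschitz into $L^2(\mathbf v)$ with constant $C(|\alpha|+|\beta|)$, in any dimension. On $\Omega'$, the shifts $\mathbf y-\mathbf y^{(t)}$ and $\mathbf y-\mathbf y^{(t-1)}$ lie in this ball, at distance $|\mathbf C\Delta_t|$ from each other. So $\Omega'$ contributes at most
\[
C\,\E\big[(|\alpha|+|\beta|)\,|\Delta_t|\,(\E_{\mathbf v}r(\mathbf y)^2)^{1/2}\big]\le C\rho^{k-t}\varrho/\sqrt n .
\]
Summing in \eqref{eq:hybrid} and using \eqref{eq:varrho}, we get $\varrho^2\le C\varrho/\sqrt n+C/n$. Hence $\varrho^2\le C/n$.

By exchangeability, every agent has posterior law $\E[\mu_k\mid\mathbf y]$. Use the affine estimate $\nu_k(x)+m(\mathbf y)/\sqrt n$ for the indicator of $x$ of each agent. Its mean squared distance to the Bayes filter, summed over the $n$ agents, is $\varrho^2$. We sum over $x\in\X_0$ and recall that the KKF is the closest affine estimator.
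\end{proof}

\subsection{Parameter estimation}

Let the dynamics depend on a parameter $\vartheta$ with prior $\Pi$, and let $P_\vartheta$ be the law of $y_{1:T}$. Let $G_\vartheta$ be the Gaussian law with the same mean and covariance. Its density is the product of the Gaussian innovation densities of the KKF. Denote by $\Pi(\cdot\mid y)$ the exact posterior, which is the target of exact Markov Chain Monte Carlo methods. Denote by $\Pi^{\rm K}(\cdot\mid y)$ the posterior computed with the likelihood of $G_\vartheta$.

\begin{cor}\label{cor:param}
Suppose that the hypotheses of Theorem \ref{th:upper} or of Theorem \ref{th:mf} hold up to time $T$, with constants uniform in $\vartheta$. Then, for data drawn from the true model with $\vartheta\sim\Pi$,
\[
\E\,\KL\big(\Pi(\cdot\mid y_{1:T})\,\big\|\,\Pi^{\rm K}(\cdot\mid y_{1:T})\big)\le C\,T\,\lambda(\Theta).
\]
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:param}]
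Fix $\vartheta$. Under $P_\vartheta$, the logarithm of the conditional density of $y_k$ given $y_{1:k-1}$ has gradient $\Theta\hat z_k-y_k$. This is Tweedie's formula, obtained by differentiating the Gaussian mixture. Under $G_\vartheta$, the gradient is the last block of $-\mathbf S^{-1}(\mathbf y-\E\mathbf y)$, which equals $\Theta\hat z_k^{\rm K}-y_k$.

The conditional Gaussian law has covariance at most $\Cov(y_k)$. This is at most $CI$, by \eqref{eq:covdecay} or by Step 1 of the preceding proof. The Gaussian logarithmic Sobolev inequality \cite{Gross} states that $\KL(P\|G)\le\frac12\|\Cov(G)\|\,\E_P|\nabla\log(dP/dG)|^2$ for a Gaussian law $G$. Together with the chain rule, it gives
\[
\KL(P_\vartheta\|G_\vartheta)\le C\sum_{k=1}^T\E|\Theta(\hat z_k-\hat z_k^{\rm K})|^2\le CT\lambda(\Theta).
\]
By the chain rule for the joint laws of $(\vartheta,y_{1:T})$, the mean relative entropy between the posteriors is at most $\int\KL(P_\vartheta\|G_\vartheta)\,d\Pi$.
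\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Random contacts on an arbitrary network}

Suppose that $w_k^i$ specifies a set $A_k^i$ of agents, possibly containing $i$, and that $f_i(x,w_k^i)$ depends on $x$ only through these agents. We say that the contacts have \emph{intensity} $\Lambda$ if
\[
\P(J\subseteq A_k^i)\le\prod_{j\in J}D_{ij}\qquad\text{for all }i\text{ and }J,
\]
for a nonnegative matrix $D$ whose row and column sums are at most $\Lambda$.

\begin{prop}\label{prop:contacts}
If $\Lambda<1$, Assumption \ref{as:memory} holds with $K$ and $\rho$ depending only on $\Lambda$. For arbitrary $\Lambda$, it holds with $\rho=1/2$ and $K=C_\Lambda^T$. In that case $\Ex_k\le C^T\lambda(\Theta)$, with $C$ depending only on $\Lambda,d,\sigma$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:contacts}]
We use a tree-graph bound in the manner of Aizenman and Newman \cite{AN}. Join $(i,t)$ to $(j,t-1)$ when $j\in A_t^i$. Any fixed set of edges is present with probability at most the product of its weights $D_{ij}$. Let $M_b$ be the set of sites reached from $b$ by paths going backward in time. These sets form a memory, and each site of $B_4(a)$ is reached from $a$ by eight consecutive paths, each monotone in time.

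The variable $|B_4(a)|^4\one\{\tau(a)\ge m\}$ is at most the number of tuples $(b_1,\dots,b_5)\in B_4(a)^5$ with $|t(b_5)-t(a)|\ge m$. Such a tuple gives a list of $40$ monotone paths. Go through them in order, and keep only the part of each path from its last visit to the union of $\{a\}$ and the parts already kept.

The result is a list of $40$ edge-disjoint monotone paths, possibly of length zero, each starting on the union of $\{a\}$ and its predecessors. Their endpoints are unchanged, so the list determines the tuple. Its total length $L$ lies between $m$ and $40T$.

For a given $L$, there are at most $(L+1)^{40}$ choices of lengths. Each path has at most $2(L+1)$ choices of starting point and direction. Once these are fixed, the paths of length $l$ have total weight at most $\Lambda^l$. Therefore
\[
\E\big[|B_4(a)|^4\one\{\tau(a)\ge m\}\big]\le2^{40}\sum_{L=m}^{40T}(L+1)^{80}\Lambda^L .
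\]
Both forms of Assumption \ref{as:memory} follow. The last claim uses the polynomial dependence on $K$ in Theorem \ref{th:upper}.
\end{proof}

\subsection{Strong interactions on graphs of polynomial growth}

Suppose that the agents are the vertices of an undirected graph whose balls of radius $r$ have at most $K_0(1+r)^{d_0}$ vertices. Suppose also that $f_i$ reads only agent $i$ and the agents adjacent to it. We say that the dynamics is \emph{exponentially coalescing} if, for some $\rho_0<1$ and all $i$ and $m$,
\[
\P(\text{the random map }x_0\mapsto x_m^i\text{ is not constant})\le K_0\rho_0^m .
\]

\begin{prop}\label{prop:lattice}
For such a system, Assumption \ref{as:memory} holds with constants depending only on $K_0,d_0,\rho_0$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:lattice}]
The memory comes from coupling from the past, as in \cite{PW,BS}. For $b=(i,t)$, let $m_b$ be the least $m\in\{1,\dots,t\}$ for which $x_{t-m}\mapsto x_t^i$ is constant. Set $m_b=t+1$ if there is none. Then
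\[
M_b=\{(j,s):\ 0\le t-s<m_b,\ \operatorname{dist}(i,j)\le t-s\}
\]
is a stopping set that determines $x_b$.

Let $\delta(a,b)$ be the larger of the graph distance and the time distance between two sites. Fix $a$, and put $r_a=\max_b(4m_b-\delta(a,b))$. A union bound and polynomial growth give $\P(r_a>r)\le C\rho_0^{r/4}$. If $M_b$ meets $M_c$, then
\[
\delta(b,c)\le m_b+m_c\le\tfrac14\big(2r_a+\delta(a,b)+\delta(a,c)\big),
\]
so $\delta(a,c)\le2\delta(a,b)+r_a$. Hence $B_4(a)$ lies within distance $15r_a$ of $a$. Its size is thus polynomial in $r_a$, and $\tau(a)\le15r_a$. The exponential tail of $r_a$ concludes the proof.
\end{proof}

\subsection{Epidemiological models}

\paragraph{Outbreaks on networks.}
Let agent $i$ meet agent $j$ with probability $\beta_{ij}$ at each step, independently over ordered pairs. Suppose that the row and column sums of $(\beta_{ij})$ are at most $\beta$. The resulting SIR, SIRS and SEIRS models have contact intensity $1+\beta$. By Proposition \ref{prop:contacts}, $\Ex_k\le C^T\lambda(\Theta)$ on every such network.

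\paragraph{SIS with importation.}
Let agent $i$ be infected at time $k$ if some member of $A_k^i$ was infected at time $k-1$, or if an independent importation occurs, with probability $\varepsilon>0$. The agent belongs to $A_k^i$ unless it recovers. For $x_m^i$ to depend on $x_0$, there must be a backward path of $m$ contacts, and no such path can meet an importation. Given the contacts, this has probability at most $(1-\varepsilon)^m$. On graphs of polynomial growth, the bound $\Ex_k\le C\lambda(\Theta)$ is therefore uniform in time for \emph{all} infection and recovery rates.

\paragraph{Well-mixed endemic models.}
With rates in $(0,1)$, the SIRS and SEIRS recursions of \cite{OOR} are the maps $\Psi$ of agent models satisfying Assumption \ref{as:mf} b). Theorem \ref{th:mf} applies for exponentially long times whenever an interior orbit converges to a linearly stable endemic equilibrium. For SIS with importation, take the probability of being susceptible at the next step to be $(1-\varepsilon)e^{-\beta q}$ for a susceptible agent, and $\gamma$ times this for an infected one. Here $q$ is the infected fraction and $\varepsilon,\gamma\in(0,1)$. Then
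\[
\Psi(q)=1-(1-\varepsilon)(1-(1-\gamma)q)e^{-\beta q}.
\]
This map is increasing and concave, with $\Psi(0)>0$ and $\Psi(1)<1$. It has a unique fixed point, which is linearly stable and globally attracting. Thus $\sup_k\Ex_k\le C/n$ for every $\beta$.

\section{Discussion}

A Koopman filter has two sources of error. One comes from approximating the operators, and it is the subject of the bounds in \cite{OOR}. The other comes from the linear update, and Theorem \ref{th:lower} shows that more samples or a richer dictionary of state observables cannot remove it. Corollary \ref{cor:N} displays both for short-memory systems: in root mean square, a term of order $N^{-1/2}$ and a floor of order $\lambda(\Theta)^{1/2}$.

The order of the floor can be read from the sensor before any data are collected. It is small when no agent has much leverage, even if the agents are strongly nonlinear and the number of sensors grows with the population. This complements localized particle filters \cite{RvH}, which are designed for sensors attached to single agents.

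The results have several limits. The observation noise is Gaussian and the sensor has bounded norm. The lower bound is a worst case over the class, so particular systems can do better. For supercritical contacts on a general network, our constant grows exponentially with the horizon. Corollary \ref{cor:N} uses a regression on simulated runs rather than kernel EDMD. Corollary \ref{cor:param} concerns the Kalman likelihood rather than the iterated state augmentation of \cite{OOR}. We have not optimized the constants or run numerical experiments.

\section{Conclusion}

For finite-state populations with short memory, observed linearly in Gaussian noise, the worst-case excess error of the Koopman Kalman Filter is of order $\sum_j|\theta_j|^4$ for every sensor of bounded norm, uniformly in time. The same order holds for counts in the stable mean-field models of Assumption \ref{as:mf}, for exponentially long times, and for all times under global attraction. In these settings, aggregate measurements make the lifted Kalman recursion asymptotically optimal among all filters. Its likelihood also recovers the Bayesian parameter posterior when $T\lambda(\Theta)\to0$.

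\end{document}
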